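# Discount to Contract: The Exact Bregman Modulus of Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Bellman operator of a finite Markov decision process is a contraction in some Bregman divergence, when the divergence may be tailored to the process. For discount factor $\beta$ and continuously differentiable potentials that grow quadratically about the optimal value, we prove that the best modulus is exactly $4\beta^2$ in the worst case. Every process with $\beta<1/2$ is therefore a Bregman contraction, whatever its number of states. For each $\beta>1/2$, some process is not, and in particular it admits no strongly convex smooth potential. For potentials with growth exponent $p\ge2$, the exact modulus is $p^p(p-1)^{1-p}\beta^p$. No dimension-free bound holds for inner-product norms, or for two-player games with any such potential.

## 1 Introduction

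Value iteration converges because the Bellman operator contracts the maximum norm. Much of optimization theory instead measures progress by a Bregman divergence. Fein-Ashley (2025) proposes to treat iterative methods together through the hypothesis
$$D_\phi(\mathcal Ts,\mathcal Ts')\le\gamma\,D_\phi(s,s')\qquad\text{for all }s,s',\tag{1}$$
with $\gamma<1$. That paper lists dynamic programming as an instance and suggests that contractivity can be arranged by choosing $\phi$ or by regularizing the operator. This raises a basic question: *for which discount factors does a suitable $\phi$ exist?*

For quadratic $\phi$, a guarantee for all $n$-state processes requires $\beta=O(n^{-1/2})$. We show that non-quadratic geometry removes the dependence on $n$, at a price that can be computed exactly. Throughout,
$$\Lambda_p=\frac{p^p}{(p-1)^{p-1}},\qquad\text{so that }\Lambda_2=4 .$$

The paper makes three contributions:

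- We construct, for every Markov decision process and every $\gamma>\Lambda_p\beta^p$, a potential with growth exponent $p$ that satisfies (1) (Theorem 4.1).
- We prove that $\Lambda_p$ cannot be lowered, and that no finite constant works for stochastic games (Theorem 7.1).
- We show that on bounded domains, entropy regularization gives a strongly convex smooth potential for every $\beta<1$, with a polynomial condition number (Proposition 5.2).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are coordinatewise.

### 2.1 Bregman Divergences and Growth Exponents

For a convex function $\phi$ that is differentiable at $s'$, let
$$D_\phi(s,s')=\phi(s)-\phi(s')-\langle\nabla\phi(s'),s-s'\rangle .$$
Let $\mathcal T:\mathbb R^n\to\mathbb R^n$ have a unique fixed point $s^*$, and let $p\ge2$. A *potential of order $p$* is a strictly convex $C^1$ function $\phi:\mathbb R^n\to\mathbb R$ such that
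$$c\,|s-s^*|^p\le D_\phi(s,s^*)\le C\,|s-s^*|^p\qquad\text{for all }s,$$
for some $c,C>0$. Every $\mu$-strongly convex, $L$-smooth function is a potential of order 2.

The *Bregman modulus* $\gamma_p(\mathcal T)$ is the infimum of the $\gamma>0$ for which (1) holds with some potential of order $p$.

### 2.2 Bellman Operators

A Markov decision process (MDP) has states $1,\dots,n$, finite action sets, rewards $r_{ia}$, transition probability vectors $P_{ia}$, and a discount factor $\beta\in(0,1)$. Its Bellman operator is
$$(\mathcal Ts)_i=\max_a\{r_{ia}+\beta\langle P_{ia},s\rangle\}.$$
We center it at its fixed point by setting $Tx=\mathcal T(s^*+x)-s^*$. Then $(Tx)_i=\max_aq_{ia}(x)$, where $q_{ia}$ is affine with gradient $\beta P_{ia}$. Moreover $T0=0$ and $\|Tx-Ty\|_\infty\le\beta\|x-y\|_\infty$.

Let $P_y$ be the transition matrix of a choice of maximizing actions at $y$, and put $P=P_0$. Then
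$$Tx-Ty\ge\beta P_y(x-y),\qquad\text{and in particular}\quad Tx\ge\beta Px.\tag{2}$$

## 3 A General Scheme for Building the Geometry

Suppose that convex $C^1$ functions $\Phi_0,\Phi_1,\dots$ satisfy
$$D_{\Phi_k}(Tx,Ty)\le D_{\Phi_{k+1}}(x,y)\qquad\text{for all }x,y,k.\tag{3}$$
If the series $\phi=\sum_k\gamma^{-k}\Phi_k$ and the series of its gradients converge locally uniformly, then
$$D_\phi(Tx,Ty)\le\sum_{k\ge0}\gamma^{-k}D_{\Phi_{k+1}}(x,y)\le\gamma D_\phi(x,y).\tag{4}$$
The task is to make $\Phi_k$ decay as fast as possible.

The obvious choice is $\Phi_{k+1}=\Phi_k\circ T$. It is convex if $\Phi_k$ is nondecreasing, but a function with a strict minimum at $0$ is not nondecreasing. It also inherits the kinks of $T$. We use two definitions to track these defects.

- **Admissibility.** A triple $(N,w,b)$ with $w\in\mathbb R^n_+$ is *admissible* if $N$ is convex, $0\le N(x)\le b\|x\|_\infty$, and $N+\langle w,\cdot\rangle$ is nondecreasing in each coordinate. Such an $N$ is $b$-Lipschitz in the maximum norm.
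- **Regularity.** The triple is *regular* if $\Phi=N^p$ is $C^3$ away from $0$ and $\|\nabla^j\Phi(x)\|\le C|x|^{p-j}$ for $j=0,1,2,3$ and some $C$. Since $p\ge2$, such a $\Phi$ is $C^1$ and its gradient is Lipschitz on bounded sets.

## 4 Dimension-Free Contraction via Convex Correction

### 4.1 Main Theorem: Existence of a Contracting Geometry

**Theorem 4.1 (Bregman Contractivity of Dynamic Programming).** *Let $\mathcal T$ be the Bellman operator of an $n$-state MDP with discount factor $\beta$. Let $p\ge2$ and $\gamma>\Lambda_p\beta^p$. Then there is a $C^1$ function $\phi:\mathbb R^n\to\mathbb R$ with the following properties.*

1. ***(Contractivity)** Inequality (1) holds on all of $\mathbb R^n$.*
2. ***(Convexity)** The function $\phi-|\cdot-s^*|^p$ is convex. In particular, $\phi$ is strongly convex when $p=2$.*
3. ***(Growth)** We have $|s-s^*|^p\le D_\phi(s,s^*)\le Cn^p|s-s^*|^p$, where $C$ depends only on $p,\beta,\gamma$.*

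### 4.2 Full Proof of Theorem 4.1

*Proof.* Put $\lambda=\Lambda_p^{1/p}$. Let $(N,w,b)$ be a regular admissible triple, and write
$$\Phi=N^p,\qquad w'=\lambda\beta P^\top w,\qquad b'=p^{1/p}\beta b+2\lambda\beta\|w\|_1 .$$
In Steps 1–5 we construct, for any $\epsilon>0$, a regular admissible triple $(\tilde N,\,w'+\epsilon\mathbf 1,\,b'+\epsilon)$ with
$$D_\Phi(Tx,Ty)\le D_{\tilde N^p}(x,y)\qquad\text{for all }x,y.\tag{5}$$
Step 6 iterates this construction.

**Step 1: Restoring Monotonicity.** Let $\alpha=(p-1)^{1/p}$, so that $\lambda=\alpha+\alpha^{1-p}$. Define
$$M(x,z)=\bigl(\alpha N(z)+\lambda\langle w,z-\beta Px\rangle\bigr)_+,\qquad F(x,z)=N(z)^p+M(x,z)^p .$$
Both $F$ and $F^{1/p}$ are jointly convex.

Take a point with $z\ge\beta Px$ and a subgradient $\xi\in\partial N(z)$. There $M\ge\alpha N$, and admissibility gives $\xi\ge-w$. Hence $F$ has the subgradient $(g,\zeta)$, where
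$$g=-pM^{p-1}w',$$
$$\zeta=pN^{p-1}\xi+pM^{p-1}(\alpha\xi+\lambda w)\ \ge\ p\bigl(\alpha^{1-p}M^{p-1}-N^{p-1}\bigr)w\ \ge\ 0 .$$
By (2), this applies at $z=Tx$. Therefore
$$N'(x):=F(x,Tx)^{1/p}=\min_{z\ge Tx}F(x,z)^{1/p}.$$
The set $\{(x,z):z\ge Tx\}$ is convex, so $N'$ is convex. Minkowski's inequality gives
$$N'(x)\le(1+\alpha^p)^{1/p}N(Tx)+\lambda\langle w,Tx-\beta Px\rangle\le b'\|x\|_\infty .$$

**Step 2: Comparing the Divergences.** Let $\Psi=(N')^p$, and take $(g,\zeta)$ at the point $(y,Ty)$. The term $pN^{p-1}\xi$ equals $\nabla\Phi(Ty)$. We expand the first summand of $F$ exactly and apply the subgradient inequality to the second. Using $\zeta\ge0$ and (2),
$$
\begin{aligned}
\Psi(x)-\Psi(y)&\ge D_\Phi(Tx,Ty)+\langle g,x-y\rangle+\langle\zeta,Tx-Ty\rangle\\
&\ge D_\Phi(Tx,Ty)+\langle g+\beta P_y^\top\zeta,\,x-y\rangle .
\end{aligned}
$$
Thus, wherever $\Psi$ is differentiable, $\nabla\Psi(y)=g+\beta P_y^\top\zeta$ and
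$$D_\Phi(Tx,Ty)\le D_\Psi(x,y).\tag{6}$$
Since $M(y,Ty)\le N'(y)$, we also have $\nabla\Psi(y)\ge-pN'(y)^{p-1}w'$. So $\nabla N'\ge-w'$ wherever this gradient exists; at a zero of $N'$ it vanishes. It follows that $(N',w',b')$ is admissible.

**Step 3: Smoothing.** Let $\mathcal L$ be the finite list of the affine functions $q_{ia}$ and $q_{ia'}-q_{ia}$, each multiplied by a sign so that $\ell(0)\le0$. Each is 2-Lipschitz. Put
$$h(t)=\log(1+e^t),\qquad\sigma(u,r)=r\,h(u/r),\qquad\sigma(u,0)=u_+ .$$
The function $\sigma$ is jointly convex on $r\ge0$, with $0\le\partial_u\sigma\le1$ and $0\le\partial_r\sigma\le\log2$. For $0<\rho\le1/4$, define
$$e_\ell(x)=\sigma(\ell(x),\rho|x|),\qquad E(x)=|x|^p+\sum_{\ell\in\mathcal L}\bigl(|x|+e_\ell(x)\bigr)^p .$$
Each $e_\ell$ is nonnegative, convex and 3-Lipschitz, and it vanishes at $0$.

Let $A$ be a random matrix with a smooth density supported in $\{\|A-I\|\le\eta\}$, where $0<\eta\le\rho$. For $\delta>0$, set
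$$\tilde N(x)^p=\mathbb E\,\Psi(Ax)+\delta E(x).$$

We first check admissibility. The function $\tilde N$ is an $L^p$ norm of nonnegative convex functions, so it is convex. For $v\ge0$, Step 2 and the Lipschitz property of $N'$ give
$$N'(Ax)\le N'(A(x+v))+\langle w',v\rangle+C\eta|v| .$$
By Minkowski's inequality,
$$\tilde N(x)\le\tilde N(x+v)+\langle w',v\rangle+C(\eta+\delta^{1/p})|v|,\qquad\tilde N(x)\le\bigl(b'+C(\eta+\delta^{1/p})\bigr)\|x\|_\infty,$$
with $C$ independent of $\rho,\eta,\delta$. We fix $\delta$ so small that $(\tilde N,w'+\epsilon\mathbf 1,b'+\epsilon)$ is admissible for all small $\eta$.

We next check regularity. Near $x_0\ne0$, write $x=B_xx_0$ with $B_x=I+(x-x_0)x_0^\top/|x_0|^2$. Changing variables to $AB_x$ moves the dependence on $x$ in $\mathbb E\Psi(Ax)$ into the smooth density. The $j$-th derivative at $x_0$ is then $O(|x_0|^{p-j})$.

For $E$, the rescaling $e_\ell(t\,\cdot)/t$ changes only the constant term of $\ell$. The derivatives of $\sigma$ of orders one to three are bounded at $r=\rho$, uniformly in $u$. Together with $|x|\le|x|+e_\ell(x)\le4|x|$, this gives the required bounds.

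For $y\ne0$, the vector $Ay$ has a density, so $\Psi$ is almost surely differentiable there. By (6),
$$D_{\tilde N^p}(x,y)\ge\mathbb E\,D_\Phi(TAx,TAy)+\delta D_E(x,y),$$
and this extends to $y=0$ by continuity. To prove (5), it remains to choose $\rho$ and $\eta$ so that
$$\mathcal R:=\bigl|D_\Phi(TAx,TAy)-D_\Phi(Tx,Ty)\bigr|\le\delta D_E(x,y)\tag{7}$$
for all $x,y$ and all $\|A-I\|\le\eta$.

**Step 4: Bounding the Smoothing Error.** Replacing $T,\Phi,E$ by $T(t\,\cdot)/t$, $\Phi(t\,\cdot)/t^p$, $E(t\,\cdot)/t^p$ preserves the regularity constants of $\Phi$. In $T$ and $E$ it changes only the constant terms of the affine functions. We may therefore assume $\max(|x|,|y|)=1$. In Steps 4 and 5, the constants $c,C>0$ depend only on $n$, $p$ and the regularity constants of $\Phi$.

Put $d=|x-y|$. If $d\ge\rho$, set $W=0$. Since $D_\Phi$ is Lipschitz on bounded sets, $\mathcal R\le C\eta\le C\eta d^2/\rho^2$.

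Now suppose $d<\rho$. The points $x,y,Ax,Ay$ lie in the ball of radius $2\rho$ about $y$. Call $\ell\in\mathcal L$ *near* if $|\ell(y)|\le5\rho$. Every other $\ell$ has constant sign on this ball. Let $W$ be the maximum of $|\ell(x)-\ell(y)|$ over near $\ell$, or $0$ if there are none.

Fix a state $i$ and a maximizing action $a$ at $y$. On the ball,
$$(Tz)_i=q_{ia}(z)+\max_{a'}\,(q_{ia'}-q_{ia})(z),$$
where only $a'=a$ and the near differences need be included. Put $\Delta=Tx-Ty$ and $\Delta'=TAx-TAy$. It follows that both $\Delta_i$ and $\Delta_i'$ lie within $W+3\eta d$ of $q_{ia}(x)-q_{ia}(y)$. There are two cases.

- Suppose $\|Ty\|_\infty\le5\rho$. Then the maximizing $q_{ia}$ are near too, so $|\Delta|,|\Delta'|\le C(W+\eta d)$. As $\nabla\Phi$ is Lipschitz on bounded sets and $W\le2d$, both divergences in (7) are at most $C(W+\eta d)d$.
- Suppose $\|Ty\|_\infty>5\rho$. The segments $[Ty,Tx]$ and $[TAy,TAx]$ lie in the cube of radius $2\rho$ about $Ty$. On this cube $\nabla^2\Phi$ is bounded by $C$ and is $(C/\rho)$-Lipschitz. Corresponding points of the two segments are within $C\eta$ of each other. Taylor's formula with integral remainder gives $\mathcal R\le C(W+\eta d)d+C\eta d^2/\rho$.

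In every case,
$$\mathcal R\le CWd+C\eta d^2/\rho^2.\tag{8}$$

**Step 5: Absorbing the Error.** The first or last quarter of the segment $[y,x]$ lies in $\{|z|\ge1/2\}$. The term $|\cdot|^p$ therefore contributes at least $cd^2$ to $D_E(x,y)$.

If $W>0$, take a near $\ell$ that attains it. Along $z=y+t(x-y)$, put $u=\ell(z)$ and $r=\rho|z|$. Then $3/4\le|z|\le1$ and $|u|\le7\rho$, so $|u/r|\le10$. Also $|\dot u|=W$, $|\dot r|\le\rho d$ and $\ddot r\ge0$. Hence
$$\frac{d^2}{dt^2}e_\ell(z)=\frac{h''(u/r)}r\Bigl(\dot u-\frac ur\dot r\Bigr)^2+\partial_r\sigma\cdot\ddot r\ \ge\ \frac c\rho\,(W-10\rho d)_+^2 .$$
The second derivative of $(|z|+e_\ell(z))^p$ is at least $p(3/4)^{p-1}$ times this. Consequently,
$$D_E(x,y)\ge c\bigl(d^2+\rho^{-1}(W-10\rho d)_+^2\bigr).$$
The arithmetic–geometric mean inequality now gives $Wd\le C\sqrt\rho\,D_E(x,y)$. By (8),
$$\mathcal R\le C\bigl(\sqrt\rho+\eta/\rho^2\bigr)D_E(x,y).$$
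Choosing first $\rho$ and then $\eta$ small proves (7), and hence (5).

**Step 6: Summing the Series.** Choose $\theta$ with $\lambda\beta<\theta<\gamma^{1/p}$. Start from the regular admissible triple $(|\cdot|,\mathbf 1,\sqrt n)$ and iterate the construction. We have $\|P^\top w\|_1=\|w\|_1$ for $w\ge0$. Taking $\epsilon$ small at each stage therefore gives triples $(N_k,w_k,b_k)$ with
$$\|w_k\|_1\le n\theta^k,\qquad b_{k+1}\le p^{1/p}\beta\,b_k+2n\theta^{k+1}.$$
Since $p^{1/p}<\lambda$, we obtain $b_k\le Cn\theta^k$ with $C=C(p,\beta,\gamma)$.

The functions $\Phi_k=N_k^p$ satisfy (3), together with
$$0\le\Phi_k(x)\le b_k^p|x|^p,\qquad|\nabla\Phi_k(x)|\le p\,b_k^p|x|^{p-1}.$$
As $\theta^p<\gamma$, the series $\phi(s^*+x)=\sum_k\gamma^{-k}\Phi_k(x)$ converges locally uniformly along with its gradients. Contractivity follows from (4). Convexity and growth follow from $\Phi_0=|\cdot|^p$ and the displayed bounds. ∎

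### 4.3 Implications

- **Small Discounts:** If $\beta<1/2$, every MDP is a contraction for a strongly convex $C^1$ potential of quadratic growth.
- **Arbitrary Discounts:** Put $H=1/(1-\beta)$ and $p=2H\log(eH)$. Since $\Lambda_p<ep$, we have $\Lambda_p\beta^p<2\log(eH)/(eH)<1$. So every MDP is a Bregman contraction with a growth exponent that depends only on the discount factor.
- **Uniformity:** The growth constants do not depend on the rewards, the transition probabilities or the number of actions.

## 5 Extensions and Complementary Results

### 5.1 Quadratic Potentials

The standard Euclidean potential always gives $\gamma=n\beta^2$. Tailoring the inner product does not improve this order.

**Proposition 5.1.** *For each even $n$, there is an $n$-state MDP for which (1), with any positive definite quadratic $\phi$, forces $\gamma\ge(n-2)\beta^2/8$.*

*Proof.* Write $n=2m$ and $s=(x,x')$. Let $\mathcal T$ map
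$$x_i\mapsto\beta\max\bigl(x_i,\max_jx_j'\bigr),\qquad x_j'\mapsto\beta\max\bigl(x_j',\max_ix_i\bigr).$$
Write $D_\phi(s,s')=\|s-s'\|^2$. By symmetry, assume that a coordinate vector $e_j'$ of the second block has the least norm among all coordinate vectors.

Fix $S\subseteq\{1,\dots,m-1\}$. Let $x$ equal $-1$ on $S$ and $1$ elsewhere. Let $x'$ equal $0$ at $j$ and $-1$ elsewhere. A small increment $te_j'$ changes the output by $t\beta\mathbf 1_S$, so $\beta^2\|\mathbf 1_S\|^2\le\gamma\|e_j'\|^2$. For uniformly random $S$,
$$\mathbb E\|\mathbf 1_S\|^2\ge\tfrac14\sum_{i<m}\|e_i\|^2\ge\tfrac{m-1}4\|e_j'\|^2 .\qquad∎$$

This operator is positively homogeneous. Rescaling toward $s^*=0$ therefore extends the bound to all strongly convex $C^2$ potentials. Thus, for $p=2$, the class $C^1$ in Theorem 4.1 cannot be replaced by $C^2$.

### 5.2 Entropy-Regularized Operators

The soft Bellman operator at temperature $\tau>0$ replaces $\max_a(\cdot)$ by $\tau\log\sum_a\exp(\cdot/\tau)$. It maps each cube centered at its fixed point $s^*$ into itself.

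**Proposition 5.2.** *Let $\beta<\gamma<1$ and $R>0$. On the cube $\|s-s^*\|_\infty\le R$, the soft Bellman operator satisfies (1) for a 1-strongly convex, $L$-smooth $\phi$ with*
$$L=\frac{n\gamma}{\gamma-\beta}\Bigl(1+\frac{2R}{\tau(1-\beta)}\Bigr).$$

*Proof.* Let $T$ be the centered soft operator. Put $f(x)=\frac12|x|^2+R\langle\mathbf 1,x\rangle$ and $\Phi_k=f\circ T^k$. On the cube, $f$ and the coordinates of $T$ are smooth, convex and nondecreasing, and so is each $\Phi_k$. Then (3) holds, because
$$D_{\Phi_{k+1}}(x,y)-D_{\Phi_k}(Tx,Ty)=\bigl\langle\nabla\Phi_k(Ty),\,Tx-Ty-T'(y)(x-y)\bigr\rangle\ge0 .$$

Let $\|v\|_\infty\le1$. Differentiating log-sum-exp gives $\|T'v\|_\infty\le\beta$ and $\|T''[v,v]\|_\infty\le\beta^2/\tau$. By the chain rule,
$$\|(T^k)''[v,v]\|_\infty\le\frac1\tau\sum_{j<k}\beta^{k-1-j}\beta^{2j+2}\le\frac{\beta^k}{\tau(1-\beta)}.$$
Hence $\nabla^2\Phi_k\preceq n\beta^k\bigl(1+\frac{2R}{\tau(1-\beta)}\bigr)I$. The values and gradients of $\Phi_k$ are also $O(\beta^k)$. Summing as in (4) proves the claim, with strong convexity supplied by $\Phi_0$. ∎

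## 6 Discussion

Two features of the problem determine the modulus:

- **Convexity of the Operator:** The dimension disappears because $\{z\ge Tx\}$ is a convex set. Section 7 shows that contraction in the maximum norm, even with monotonicity, is not enough.
- **The Second Point:** If (1) is required only at $s'=s^*$, a squared $\ell_q$ norm with large $q$ achieves any $\gamma>\beta^2$. The factor 4 comes from comparing two arbitrary points.

### 6.1 Related Work, Scope, and Open Questions

**Comparison with Earlier Work.** Contraction in the maximum norm goes back to Shapley (1953) and Blackwell (1965). Weighted Euclidean contraction holds for policy evaluation and optimal stopping (Tsitsiklis and Van Roy, 1997, 1999). For general control, Munos (2007) obtains $L_p$ error bounds under concentrability assumptions. Chen et al. (2020) smooth the contraction norm by a Moreau envelope, and Lee (2026) builds norms from the joint spectral radius. Those constructions measure the difference $s-s'$ and do not give (1). In regularized MDPs (Geist et al., 2019), Bregman divergences compare policies rather than value functions. We know of no earlier dimension-free bound on $\gamma_p$ for general MDPs.

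**Origin of the Ideas.** Sorger (2024), following Mitra and Sorger (1999), characterizes optimal policy functions by a condition called Bregman continuity. Steps 1–2 use the same mechanism, representing a map as the minimizer of a jointly convex problem. Summing along orbits is the usual converse Lyapunov construction, and averaging over linear maps is a standard way to smooth. Testing convex functions against martingales, as in Section 7, follows Pisier (1975) and Burkholder (1984).

**Convergence Rates.** We take only hypothesis (1) from Fein-Ashley (2025) and do not use the $O(1/t^2)$ rate stated there. Contractivity alone does not imply that rate. For $\mathcal Ts=\beta s$, averaging with weights $2/(t+2)$ gives squared error of order $t^{-4(1-\beta)}$.

**What Remains Open.** For $p=2$, our potential is strongly convex and has a quadratic upper bound about $s^*$, but we do not prove that its gradient is Lipschitz. Whether an $L$-smooth potential always exists for $\beta<1/2$ is open, as is strict contractivity at $\beta=1/2$. The impossibility result below does cover $L$-smooth potentials.

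## 7 Limits of Bregman Geometry: Necessity of the Constant

We now build MDPs that force a potential to grow along each level of a forest, while convexity bounds its values at the leaves by its values at the roots. The same construction applies to games, whose operators have the form
$$(\mathcal Ts)_i=\max_a\min_{a'}\{r_{iaa'}+\beta\langle P_{iaa'},s\rangle\}.$$

### 7.1 Sharpness Theorem

**Theorem 7.1 (Optimality of the Modulus).** *Let $p\ge2$.*

1. ***(One Player)** For each $\Lambda<\Lambda_p$, there are finite sets of states and actions, and transition probabilities, such that $\gamma_p(\mathcal T)\ge\Lambda\beta^p$ for every $\beta$ and every choice of rewards. Each action has at most two successor states.*
2. ***(Two Players)** For games, the same conclusion holds for every $\Lambda<\infty$.*

*With zero rewards, both bounds hold even if the potential is defined, and its conditions are imposed, only on a cube about $s^*$.*

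### 7.2 Full Proof of Theorem 7.1

*Proof.* The argument has five parts.

**Part 1: Reduction to a Homogeneous Jensen Inequality.** Let $U$ be the operator with the same transitions, zero rewards and no discounting. It is positively homogeneous, and $T-\beta U$ is bounded.

Suppose (1) holds for a potential of order $p$. Replace $\phi$ by $x\mapsto D_\phi(s^*+x,s^*)$. For a finitely valued random vector $X$, define
$$J_\phi(X)=\mathbb E\phi(X)-\phi(\mathbb EX).$$
Expanding the definitions gives $\mathbb ED_\phi(X,z)=J_\phi(X)+D_\phi(\mathbb EX,z)$ (Banerjee et al., 2005). Hence
$$J_\phi(TX)\le\mathbb ED_\phi(TX,T\mathbb EX)\le\gamma J_\phi(X).$$

The convex functions $\phi_t(x)=e^{-pt}\phi(e^tx)$ lie between $c|x|^p$ and $C|x|^p$, so they are uniformly Lipschitz on bounded sets. For each fixed $X$, as $t\to\infty$,
$$J_{\phi_t}(\beta UX)\le\gamma J_{\phi_t}(X)+O(e^{-t}).$$
By the Arzelà–Ascoli theorem, the averages $R^{-1}\int_R^{2R}\phi_t\,dt$ converge locally uniformly along a sequence $R\to\infty$. The limit $\psi$ is convex and positive away from $0$. It is positively $p$-homogeneous, because a fixed shift of $t$ changes the average by $O(1/R)$. With $\kappa=\gamma/\beta^p$, we obtain
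$$J_\psi(UX)\le\kappa J_\psi(X),\qquad\psi(Ux)\le\kappa\psi(x).\tag{9}$$
The second inequality is the first applied to $X$ uniform on $\{0,x\}$.

With zero rewards, $T=\beta U$ exactly, and we may average over $[-2R,-R]$ instead. This uses $\phi$ only near the fixed point.

**Part 2: The Process.** Fix $h>0$ and integers $K,k\ge1$. Put
$$m=e^{-(p-1)h},\qquad\theta=1-e^{-ph}.$$
Take a forest of $2(K+1)^k+1$ complete $(K+1)$-ary trees of depth $k$. The number of leaves equals the number of unordered pairs of distinct roots. Label the leaves bijectively by these pairs.

The states are a state $o$, a state $z_\nu$ for each node $\nu$, and states $y_{\nu,1},\dots,y_{\nu,K}$ for each internal node. Put $Y_\nu=\{o,y_{\nu,1},\dots,y_{\nu,K}\}$ for internal nodes and $Y_\nu=\{o\}$ for leaves.

For an internal node $\nu$ and $0\le j\le K$, define the vector
$$u_j^\nu=\begin{cases}0&\text{at }z_\nu,\\-1&\text{at }y_{\nu,1},\dots,y_{\nu,j},\\-m&\text{at every other state.}\end{cases}$$
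For $j\ge1$, let $\hat u_j^\nu$ be $u_j^\nu$ with its entry at $y_{\nu,j}$ replaced by $0$. We assign to each node a vector $v^\nu\in[-1,0]^n$:

- The children of $\nu$ receive $\hat u_1^\nu,\dots,\hat u_K^\nu$ and $u_K^\nu$.
- A root $r$ receives the vector that equals $0$ at $z_\omega$ for each leaf $\omega$ whose label contains $r$, equals $-1/2$ at $o$, and equals $-1$ elsewhere.

At each state $i$, the actions are the pairs $(\nu,y)$ with $y\in Y_\nu$. Such an action moves to $y$ with probability $-v_i^\nu$ and to $z_\nu$ otherwise. Thus
$$(Ux)_i=\max_\nu\max_{y\in Y_\nu}\bigl\{(1+v_i^\nu)\,x_{z_\nu}-v_i^\nu\,x_y\bigr\}.$$

Suppose that $x_{z_\nu}=0$, that $\max_{y\in Y_\nu}x_y=-t\le0$, and that $x\le-t$ away from $z_\nu$. At state $i$, the best action of $\nu$ then yields $tv_i^\nu\ge-t$. Actions of other nodes never lead to $z_\nu$, so they yield at most $-t$. Hence $Ux=tv^\nu$. Taking $t=m$, $0$ and $1/2$ gives
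$$Uu_j^\nu=mv^\nu,\qquad U\hat u_j^\nu=0,\qquad U\Bigl(\frac{v^r+v^{r'}}2\Bigr)=\frac{v^\omega}2,\tag{10}$$
where $\omega$ is the leaf labeled $\{r,r'\}$.

**Part 3: Growth from a Node to a Child.** Fix an internal node and drop the superscript $\nu$. For $1\le j\le K$, let
$$X_j=\begin{cases}\frac{1-m}\theta\,\hat u_j&\text{with probability }\theta,\\[2pt] e^hu_j&\text{with probability }1-\theta.\end{cases}$$
Then $\mathbb EX_j=(1-m)\hat u_j+mu_j=u_{j-1}$. Using $(1-\theta)e^{ph}=1$, homogeneity and (10), we find
$$J_\psi(X_j)=(1-m)^p\theta^{1-p}\psi(\hat u_j)+\psi(u_j)-\psi(u_{j-1}),$$
$$J_\psi(UX_j)=m^p(1-m^p)\,\psi(v^\nu).$$
Apply (9) and sum over $j$. The differences telescope to at most $\psi(u_K)$. So some child $\nu'$ of $\nu$ satisfies
$$\psi(v^{\nu'})\ge\frac G\kappa\,\psi(v^\nu),\qquad G=\frac{m^p(1-m^p)}{(1-m)^p\theta^{1-p}+1/K}.\tag{11}$$

**Part 4: Returning to the Roots.** Let $Q>0$ be the largest value of $\psi(v^r)$ over the roots. Descending from a maximizing root by (11), we reach a leaf $\omega$ with $\psi(v^\omega)\ge(G/\kappa)^kQ$. If its label is $\{r,r'\}$, then (9), (10) and convexity give
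$$2^{-p}\psi(v^\omega)\le\kappa\,\psi\Bigl(\frac{v^r+v^{r'}}2\Bigr)\le\kappa Q .$$
Therefore
$$\kappa^{k+1}\ge2^{-p}G^k.\tag{12}$$
As $h\to0$, we have $1-m\sim(p-1)h$, $1-m^p\sim p(p-1)h$ and $\theta\sim ph$. Hence
$$\lim_{h\to0}\lim_{K\to\infty}G=\frac{p(p-1)}{(p-1)^p\,p^{1-p}}=\Lambda_p .$$
Choose $h$ and $K$ so that $G>\Lambda$, and then take $k$ large. Inequality (12) gives $\kappa>\Lambda$, which proves the first assertion.

**Part 5: Two Players.** Replace each state $y_{\nu,j}$ by a pair of states. When the maximizer selects that action, the minimizer decides which member of the pair is used. Use a forest of $2\cdot4^{Kk}+1$ complete $4^K$-ary trees of depth $k$, with leaf labels and root vectors defined as before.

For an internal node $\nu$, start a martingale at the vector equal to $0$ at $z_\nu$ and $-1/2$ elsewhere. In round $j=1,\dots,K$, add $\pm(\frac14,\frac14)$ and then $\pm(\frac14,-\frac14)$ to the $j$-th pair, with independent fair signs. Assign the $4^K$ endpoints, which lie in $[-1,0]^n$, to the children of $\nu$.

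After each complete round, every pair has minimum at most $-1/2$. Conditionally on the past, the image under $U$ after the first move of a round is therefore uniform on $\{v^\nu/4,\,v^\nu/2\}$. Its Jensen gap is $c_p\psi(v^\nu)$, where
$$c_p=\tfrac12(4^{-p}+2^{-p})-(3/8)^p>0 .$$
The expected conditional Jensen gaps of the martingale's $2K$ moves are nonnegative. Their sum telescopes to at most the largest value of $\psi$ at a child. By (9), the inequality in (11) holds with $G=c_pK$.

The last identity in (10) is unchanged, so (12) holds too. Since $K$ is arbitrary, the second assertion follows. ∎

### 7.3 Discussion

Theorems 4.1 and 7.1 together give, for every $\beta\in(0,1)$ and $p\ge2$,
$$\sup_{\text{finite MDPs with discount }\beta}\gamma_p(\mathcal T)=\frac{p^p}{(p-1)^{p-1}}\,\beta^p .$$
For games the supremum is infinite. In particular, for each $\beta>1/2$ there is an MDP for which no strongly convex smooth potential satisfies (1) with $\gamma\le1$, even on an arbitrarily small neighborhood of the optimal value.

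## 8 Conclusion

With potentials of quadratic growth, every finite MDP is a Bregman contraction below discount $1/2$, and the guarantee fails above it. A larger growth exponent restores contractivity for every discount, as does entropy regularization on a bounded domain. The dimension-free bound rests on the convexity of the Bellman operator and is lost when a second player is added.
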